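\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\Delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\qed}{\ $\diamondsuit$\medskip}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Lower Bounds for the Rate of Convergence of Recursive Estimators with Bounded Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider recursive estimators that are strongly consistent from every initial value and whose steps are conditionally unbiased and have bounded influence, uniformly in the current estimate. In a general regular model with accumulated information $J_t\ge t$, the error exceeds $(tJ_t)^{-1/4-\ve}$ infinitely often, whatever the size of the gains. For a first order autoregression with regular symmetric unimodal innovations, a bounded odd monotone function of the residual, and predictable gains that do not depend on the iterates, a series test decides which regularly varying rates are attainable. The critical rates are $t^{-2/(2+\alpha)}$ for a stable root with tail index $\alpha<2$, $t^{-3/4}$ for a unit root with finite variance, and $t^{-1}$ for an explosive root. In the first and third cases, if the score of the innovations is bounded, the likelihood recursion normalized by the Fisher information converges to a wrong limit with probability one, even when started at the true value.
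\end{abstract}

\section{Introduction}

Suppose that the law of the observations $X_1,X_2,\dots$ is known up to a parameter $\theta$. An $M$-estimator at time $t$ is a root of $\sum_{s\le t}\psi_s(v)=0$, where $\psi_s$ may involve all the observations up to time $s$. The score leads to the maximum likelihood estimator, and a bounded function of the residual leads to a robust one. To avoid solving a new equation after each observation, one can use the recursion
\begin{equation}\label{rec}
\hat\theta_t=\hat\theta_{t-1}+\Gamma_t^{-1}(\hat\theta_{t-1})\psi_t(\hat\theta_{t-1}),\qquad t\ge1,
\end{equation}
with a predictable normalizing matrix $\Gamma_t$ and an arbitrary initial value $\hat\theta_0$.

For i.i.d.\ data, \eqref{rec} belongs to stochastic approximation (Khas'minskii and Nevelson (1972), Fabian (1978)). Robust recursions for dependent data are studied by Campbell (1982), Englund, Holst and Ruppert (1989), and Cipra and Romera (1991). For the general model, Sharia (2008) gives conditions for consistency from every initial value. Sharia (2007) gives conditions under which $a_t^\delta(\hat\theta_t-\theta)\to0$ for all $\delta<1/2$. There $a_t$ is a predictable increasing process with $a_t/a_{t-1}\to1$, proportional in the examples to the conditional Fisher information. The two concrete examples of that paper are the Cauchy location model and the Gaussian autoregression. In the latter the likelihood recursion is least squares, and is consistent for every real $\theta$. Sharia and Zhong (2016, 2017) weaken the conditions and allow truncations. They obtain all the exponents $\delta<1/2$ for least squares in an autoregression with finite variance and any $\theta$.

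These are sufficient conditions. The converse results known to us are laws of the iterated logarithm for the classical procedure with steps of order $1/t$ (Gaposhkin and Krasulina (1974), Pham, Rinaldo and Sarkar (2025)), which differ from the information bound only by a logarithmic factor. Off-line $M$-estimators are known to keep the fast rates of least squares near a unit root (Cox and Llatas (1991)) and under infinite variance (Davis, Knight and Liu (1992)).

In this paper we show that the exponent $1/2$ is lost for recursions with bounded influence once the information grows like $t^a$, $a>1$, or faster. Consistency from every initial value forces the path of such an estimator to have infinite length, and a path of infinite length carries too much noise to converge quickly. Theorem 3.1 turns this into the lower bound $(tJ_t)^{-1/4-\ve}$ for a general regular model, where $J_t$ is $t$ plus a bound on the accumulated information. The size of the normalizer is unrestricted, but steps far from $\theta$ must not be of larger order than steps near $\theta$.

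Theorem 4.1 gives the exact limit for a first order autoregression with regular symmetric unimodal innovations, a bounded odd monotone function of the residual, and gains that do not depend on the iterates. In terms of the Fisher information, the critical exponent $\delta$ is $\alpha/(2+\alpha)$ for a stable root with tail index $\alpha<2$, it is $3/8$ for a unit root with finite variance, and it is $0$ for an explosive root. Theorem 4.2 concerns the Fisher normalization itself. It shows in particular that if the two examples of Sharia (2007) are combined into an autoregression with Cauchy innovations and $|\theta|\ne1$, then the likelihood recursion is inconsistent with probability one.

\section{Notation and preliminaries}

The observations have law $P^\theta$, $\theta\in\R^m$, and generate the filtration $(\F_t)$. The conditional density of $X_t$ given $\F_{t-1}$, with respect to a $\sigma$-finite measure $\mu$, is $f_t(\theta,x)$. We write $E_t$ and $P_t$ for conditional expectation and probability given $\F_t$ under $P^\theta$, computed from these densities. A process is \emph{predictable} if its value at time $t$ is $\F_{t-1}$-measurable.

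In \eqref{rec}, $\psi_t(v)$ is a measurable function of $(v,X_1,\dots,X_t)$, and $\Gamma_t(v)$ is an invertible matrix depending measurably on $(v,X_1,\dots,X_{t-1})$. The same functions are used for all initial values. Put
$$
\xi_t(v)=\Gamma_t^{-1}(v)\psi_t(v),\qquad \xi_t=\xi_t(\hat\theta_{t-1}),\qquad \D_t=\hat\theta_t-\theta .
$$
We write $\xi_t(v,x)$ for the value of $\xi_t(v)$ when $X_t=x$. The procedure is \emph{globally consistent} at $\theta$ if $\hat\theta_t\to\theta$ $P^\theta$-a.s.\ for every non-random $\hat\theta_0\in\R^m$.

\medskip\noindent{\bf Convention.} {\it The true value $\theta$ is fixed, and ``a.s.'' refers to $P^\theta$. ``Eventually'' means for all indices beyond a finite random one. Conditions involving a free variable hold outside a null set that does not depend on this variable. The letters $c$ and $C$ denote positive non-random constants that may change from line to line.}

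\medskip
The martingale facts that we use are collected in Lemma A1 of Appendix A.

\section{Main results}

The first lemma says that a fast estimator has a path of finite length. It starts from the same quadratic expansion as Lemma 3.1 of Sharia (2007), but bounds it from below.

\begin{lem}\label{short}
Let $r_t>0$, $\nu_t>0$ and $d_t\ge0$ be predictable. Suppose that $\nu_t$ is non-increasing, $r_t^2\le\nu_t$, and
$$
\sum_t\nu_t<\infty,\qquad \sum_t r_t^2d_t^2/\nu_t<\infty\qquad\text{a.s.}
$$
Put $\bar\xi_t=\xi_t\one\{\|\xi_t\|\le2r_t\}$ and $s_t=(E_{t-1}\|\bar\xi_t\|^2)^{1/2}$. Then $\sum_t\|\xi_t\|<\infty$ a.s.\ on the event $A$ that, eventually,
\begin{equation}\label{A}
\|\D_{t-1}\|\le r_t,\qquad \|E_{t-1}\bar\xi_t\|\le d_ts_t,\qquad\|\D_t\|\le r_t .
\end{equation}
\end{lem}

\pf Let $I_t$ be the indicator of the first two inequalities in \eqref{A}. It is predictable. Define
$$
\zeta_t=I_t\,\nu_t^{-1}\big(\|\D_{t-1}+\bar\xi_t\|^2-\|\D_{t-1}\|^2\big).
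$$
Then $|\zeta_t|\le9$ and
\begin{equation}\label{energy}
E_{t-1}\zeta_t\ge I_t\nu_t^{-1}(s_t^2-2r_td_ts_t)\ge I_t\nu_t^{-1}\big(s_t^2/2-2r_t^2d_t^2\big).
\end{equation}
On $A$ we have $I_t=1$ and $\bar\xi_t=\xi_t$ for all $t$ from some $n$ onwards. Since $1/\nu_t$ is non-decreasing, summation by parts gives
$$
\sum_{t=n}^T\zeta_t\le\|\D_T\|^2/\nu_T\le1 .
$$
By \eqref{energy}, the martingale $\sum_{t\le T}(\zeta_t-E_{t-1}\zeta_t)$ is therefore bounded above on $A$. Its increments are bounded, so it converges a.s.\ on $A$. Hence $\sum_{t\le T}E_{t-1}\zeta_t$ is bounded above there, and \eqref{energy} yields $\sum s_t^2/\nu_t<\infty$. Finally,
$$
2E_{t-1}\|\bar\xi_t\|\le2s_t\le s_t^2/\nu_t+\nu_t ,
$$
so that $\sum\|\bar\xi_t\|<\infty$ a.s.\ on $A$ by Lemma A1(ii).\qed

The second lemma is a version of the familiar requirement that the gains of a stochastic approximation procedure have a divergent sum.

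\begin{lem}\label{long}
Suppose that there are a finite predictable process $e_t\ge0$ and a constant $c_*>0$ such that, for all $t$,
\begin{description}
\item[(S1)] $E_{t-1}\|\xi_t(\theta+u)\|\le e_t$ whenever $\|u\|\ge1$;
\item[(S2)] $P_{t-1}\{\|\xi_t(\theta+u)\|\ge c_*e_t\}\ge c_*$ whenever $\|u\|\le c_*$.
\end{description}
If the procedure is globally consistent at $\theta$, then $\sum_t\|\xi_t\|=\infty$ a.s.\ for every initial value.
\end{lem}

\pf Suppose that $p=P^\theta(\sum e_t\le L)>0$ for some $L>0$. Start the procedure at distance $1+2L/p$ from $\theta$, and let $\tau$ be the first $t$ with $\|\D_t\|<1$. By (S1), the variable
$$
\sum_t\|\xi_t\|\,\one\{t\le\tau,\ e_1+\dots+e_t\le L\}
$$
has expectation at most $L$. But $\tau<\infty$ a.s., so this variable is at least $2L/p$ on an event of probability $p$. This contradiction shows that $\sum e_t=\infty$ a.s.

Now take any initial value. Since $\D_t\to0$, (S2) gives $E_{t-1}\min(1,\|\xi_t\|)\ge c_*\min(1,c_*e_t)$ eventually. It remains to apply Lemma A1(ii).\qed

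\begin{thm}\label{general}
Suppose that there are finite predictable processes $e_t,j_t\ge0$ and a constant $c_*\in(0,1)$ such that the following conditions hold for all $t$ and all $\|u\|\le c_*$.
\begin{description}
\item[(L1)] $\int\xi_t(\theta+u,x)f_t(\theta+u,x)\,\mu(dx)=0$.
\item[(L2)] $\sup_{v,x}\|\xi_t(v,x)\|\le e_t$ and $E_{t-1}\|\xi_t(\theta+u)\|^2\ge c_*e_t^2$.
\item[(L3)] If $j_t\|u\|^2\le1$, then
$$
\int\frac{(f_t(\theta+u,x)-f_t(\theta,x))^2}{f_t(\theta,x)}\,\mu(dx)\le j_t\|u\|^2 .
$$
\end{description}
Put $J_t=t+j_1+\dots+j_t$. If the procedure is globally consistent at $\theta$, then for every initial value and every $\ve>0$,
$$
\limsup_{t\to\infty}\,(tJ_t)^{1/4+\ve}\,\|\hat\theta_t-\theta\|=\infty\qquad\text{a.s.}
$$
\end{thm}

\pf Condition (L2) implies (S1), and also (S2) with the constant $c_*/2$. So $\sum\|\xi_t\|=\infty$ a.s.\ by Lemma \ref{long}. Let $r_1=\nu_1=1$ and
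$$
r_{t+1}=(tJ_t)^{-1/4-\ve},\qquad\nu_{t+1}=t^{-1-2\ve},\qquad t\ge1 .
$$
Fix $N\ge1$ and let $A_N$ be the event that $\|\D_{t-1}\|\le Nr_t$ eventually. We have to show that $A_N$ is null.

On $A_N$ we have $\|\xi_t\|\le2Nr_t$ eventually. By (S2) and Lemma A1(ii), it follows that $e_t\le2N'r_t$ eventually, a.s.\ on $A_N$, where $N'=2N/c_*$. At such times the truncation at level $2N'r_t$ has no effect, whatever the value of $X_t$. With $u=\D_{t-1}$, condition (L1) gives
$$
E_{t-1}\xi_t=\int\xi_t(\theta+u,x)\big(f_t(\theta,x)-f_t(\theta+u,x)\big)\,\mu(dx).
$$
We apply the Cauchy--Schwarz inequality, as in Chapman and Robbins (1951), and use (L3). Together with the trivial bound $\|E_{t-1}\xi_t\|\le s_t$, this shows that eventually on $A_N$
$$
\|E_{t-1}\xi_t\|\le d_ts_t,\qquad\text{where } d_t=\min(1,N'r_t\sqrt{j_t}).
$$

Since $J_t\ge t$, we have $r_{t+1}^2/\nu_{t+1}\le J_t^{-2\ve}$ and $r_{t+1}^4/\nu_{t+1}\le J_t^{-1-2\ve}$. Hence
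$$
r_{t+1}^2d_{t+1}^2/\nu_{t+1}\le N'^2J_t^{-2\ve}\min(1,j_{t+1}/J_t).
$$
The sum of $\min(1,j_{t+1}/J_t)$ over those $t$ for which $2^k\le J_t<2^{k+1}$ is at most $2$, so the right hand side is summable. Lemma \ref{short}, applied with $N'r_t$ and $N'^2\nu_t$, gives $\sum\|\xi_t\|<\infty$ a.s.\ on $A_N$. Thus $A_N$ is null.\qed

\begin{rem}{\rm
Condition (L1) says that the estimating function is conditionally unbiased. Condition (L2) bounds the ratio of the largest possible step to the root mean square step near $\theta$, and says nothing about the size of $e_t$. In (L3), $j_t$ plays the role of the one step Fisher information; for an autoregression with standard normal innovations one can take $j_t=2X_{t-1}^2$.

If $J_t$ is of order $t$, the theorem gives the usual exponent $1/2$. If $\liminf\log J_t/\log t\ge a>1$, it gives
$$
\limsup J_t^\delta\|\D_t\|=\infty\qquad\text{for all }\ \delta>\tfrac14(1+1/a),
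$$
and the threshold is below $1/2$. The constant $1/4$ in the theorem cannot be decreased: see Remark \ref{sharp}.}
\end{rem}

\begin{rem}{\rm
Least squares shows that (L2) cannot be dropped. The theorem does not cover procedures that enlarge their steps when the residuals are large, that adapt their gains to their own past iterates, or that are truncated to moving sets as in Sharia and Zhong (2016).}
\end{rem}

\section{Special models and examples}

\noindent{\large\bf 1.} {\bf First order autoregression.} Let
$$
X_t=\theta X_{t-1}+Z_t,\qquad X_0=0,\qquad H_t=\sum_{s=1}^tX_{s-1}^2,
$$
where the $Z_t$ are independent copies of a variable $Z$ with density $g$. Throughout the rest of the paper we assume that
\begin{description}
\item[(G)] $g$ is even, positive, non-increasing on $[0,\infty)$ and absolutely continuous, $i_g=\int g'^2/g<\infty$, and $E\log(1+|Z|)<\infty$.
\end{description}
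The conditional Fisher information is $i_gH_t$. We consider the procedures
\begin{equation}\label{ar}
\hat\theta_t=\hat\theta_{t-1}+w_t\,\phi(X_t-\hat\theta_{t-1}X_{t-1}),
\end{equation}
where $\phi$ is a bounded odd Borel function that does not vanish almost everywhere. The \emph{gain} $w_t$ is any real function of $(t,X_1,\dots,X_{t-1})$. Put $b(x)=E\phi(Z+x)$. This function is odd, and since $\int|g(z-x)-g(z)|\,dz\le2g(0)|x|$,
\begin{equation}\label{b}
E_{t-1}\xi_t=-w_t\,b(X_{t-1}\D_{t-1}),\qquad|b(x)|\le C\min(1,|x|).
\end{equation}

We treat three cases. In Case I, \emph{tail index $\alpha$} means that $cx^{-\alpha}\le P(|Z|>x)\le Cx^{-\alpha}$ for $x\ge1$. For a sequence $r_t$, define $\nu_t$, and also the constants $\kappa$ and $\delta^*$, by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clccc}
Case & Assumptions & $\nu_t$ & $\kappa$ & $\delta^*$\\ \hline
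I & $|\theta|<1$, tail index $\alpha\in(0,2)$ & $r_t^{1+\alpha/2}$ & $2/(2+\alpha)$ & $\alpha/(2+\alpha)$\\
II & $|\theta|=1$, $EZ^2<\infty$ & $t^{1/2}r_t^2$ & $3/4$ & $3/8$\\
III & $|\theta|>1$ & $r_t$ & $1$ & $0$
\end{tabular}
\end{center}

\begin{thm}\label{test}
Assume (G) and one of Cases I--III. Let $r_t$ be a positive, non-increasing, regularly varying sequence.
\begin{description}
\item[(a)] Suppose that, for some $\beta\in[0,1]$, $|x|^\beta|\phi(x)|$ is bounded away from $0$ and $\infty$ for large $|x|$. If $\sum\nu_t<\infty$, then for every gain that makes \eqref{ar} globally consistent at $\theta$, and every initial value,
$$
\limsup_{t\to\infty}|\hat\theta_t-\theta|/r_t=\infty\qquad\text{a.s.}
$$
\item[(b)] Suppose that $\phi$ is non-decreasing. If $\sum\nu_t=\infty$, then there is a gain for which \eqref{ar} is globally consistent and $\hat\theta_t-\theta=O(r_t)$ a.s.\ for every initial value.
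\item[(c)] Suppose that $\phi$ is non-decreasing. Then there is a gain depending only on $(t,X_{t-2},X_{t-1})$ for which $\hat\theta_t-\theta=O(t^{-\kappa}\log t)$ a.s.\ for every initial value.
\end{description}
In (b) and (c), one gain serves all the values of $\theta$ belonging to the given case.
\end{thm}

A non-decreasing $\phi$, such as Huber's function or the sign, satisfies the condition in (a) with $\beta=0$. For such $\phi$ the test is therefore necessary and sufficient. The score of a Student or Cauchy density satisfies the condition with $\beta=1$.

\medskip
\pf Parts (b) and (c) are proved in Appendix B. To prove (a), we first check (S1) and (S2).

We have $xg(x)\le P(|Z|>x/2)\le C/\log x$ for large $x$. Splitting according to whether $|Z+x|\ge|x|/2$, we get for large $|x|$
$$
E|\phi(Z+x)|\le C|x|^{-\beta}+Cg(x/2)\,|x|^{1-\beta}\log|x|\le C|x|^{-\beta}.
$$
So $E|\phi(Z+x)|\le C(1+|x|)^{-\beta}$ for all $x$. On the other hand, let $x_0$ be a large constant. If $x\ge0$ and $Z\in[x_0,x_0+1]$, then $|\phi(Z+x)|\ge c(1+x)^{-\beta}$, and symmetrically for $x<0$. Thus (S1) and (S2) hold with $e_t=C|w_t|(1+|X_{t-1}|)^{-\beta}$. By Lemma \ref{long}, $\sum|\xi_t|=\infty$ a.s.

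Next we bound the drift. Given $\F_{t-1}$, the step truncated at any predictable level has the form $\bar\xi_t=\bar\phi(Z_t-x)$, where $\bar\phi$ is odd and $x=X_{t-1}\D_{t-1}$. With $g_\pm(z)=g(z\pm x)$,
$$
E_{t-1}\bar\xi_t=\tfrac12\int\bar\phi\,(g_+-g_-),\qquad s_t^2=\tfrac12\int\bar\phi^2(g_++g_-).
$$
Since $(\sqrt{g_+}+\sqrt{g_-})^2\le2(g_++g_-)$ and $\|(\sqrt g)'\|_{L^2}=\sqrt{i_g}/2$, the Cauchy--Schwarz inequality gives
$$
|E_{t-1}\bar\xi_t|\le s_t\|\sqrt{g_+}-\sqrt{g_-}\|_{L^2}\le s_t\sqrt{i_g}\,|x| .
$$
Fix $N\ge1$. If $|\D_{t-1}|\le Nr_t$, it follows that $|E_{t-1}\bar\xi_t|\le d_ts_t$ with
$$
d_t=\min(1,N\sqrt{i_g}\,r_t|X_{t-1}|).
$$

In Case I, $Ed_t^2\le Cr_t^\alpha$ by \eqref{minX}. In Case II, $Ed_t^2\le Ctr_t^2$. In Case III, $d_t\le1$. So in each case $r_t^2Ed_t^2\le C\nu_t^2$, and also $r_t^2\le C\nu_t$. The sequence $\nu_t$ is regularly varying and summable, so its index is negative and $\nu_t^*=\sup_{s\ge t}\nu_s\sim\nu_t$ (Bingham, Goldie and Teugels (1987), Theorem 1.5.3). Hence
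$$
E\sum r_t^2d_t^2/\nu_t^*\le C\sum\nu_t<\infty .
$$
By Lemma \ref{short}, applied with $Nr_t$ and a multiple of $\nu_t^*$, the event that eventually $\max(|\D_{t-1}|,|\D_t|)\le Nr_t$ is null. Since $N$ is arbitrary and $r_{t-1}\sim r_t$, this proves (a).\qed

\begin{cor}
Assume (G) and one of Cases I--III, and let $\phi$ be non-decreasing. If $\delta>\delta^*$, then every globally consistent procedure \eqref{ar} satisfies $\limsup H_t^\delta|\hat\theta_t-\theta|=\infty$ a.s. In Cases I and II, there is a gain for which $H_t^\delta(\hat\theta_t-\theta)\to0$ a.s.\ for all $\delta<\delta^*$ and every initial value.
\end{cor}

\pf By Lemma A2, $H_t=t^{2/\alpha+o(1)}$ in Case I and $H_t=t^{2+o(1)}$ in Case II, while $H_t$ grows exponentially in Case III. Apply (a) with $r_t=t^{-\kappa-\ve}$, and (c).\qed

\begin{rem}\label{sharp}{\rm
At a unit root with finite variance and non-decreasing $\phi$, the rate $t^{-3/4}(\log t)^{-1/2}$ is attainable and $t^{-3/4}(\log t)^{-1/2-\ve}$ is not. The gain in (c) then has modulus of order $t^{-3/2}\min(|X_{t-1}|,\sqrt t)$ at even times, and vanishes at odd times. With normal innovations, (L1)--(L3) hold and $(tJ_t)^{-1/4}=t^{-3/4+o(1)}$, so the exponent of Theorem \ref{general} is attained.

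The gain in (b) uses an auxiliary estimator. Its purpose is to show that the series test is exact, and we do not propose it for practical use.}
\end{rem}

\bigskip
\noindent{\large\bf 2.} {\bf The likelihood recursion.} Now take $w_t=X_{t-1}/H_t$, with $0/0=0$. For $\phi=-g'/(i_gg)$, \eqref{ar} is the likelihood recursion normalized by the conditional Fisher information, as in Sharia (2008, Section 4.3). This $\phi$ is bounded for the Student, logistic and Laplace densities. In Cases I and III the ratio $H_t/H_{t-1}$ does not tend to $1$ (Lemma A2), so condition (R1) of Sharia (2007) fails for $a_t=H_t$. We show that consistency fails as well.

\begin{thm}\label{fail}
Assume (G) and one of Cases I--III. Let $\phi$ be bounded, odd and not almost everywhere zero, and let $w_t=X_{t-1}/H_t$. Then $\hat\theta_t$ converges a.s.\ to a finite limit $\hat\theta_\infty$. In Cases I and III,
$$
P^\theta(\hat\theta_\infty=\theta)=0\qquad\text{for every initial value.}
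$$
In Case II, $P^\theta(\hat\theta_\infty=\theta)\to0$ as $|\hat\theta_0|\to\infty$.
\end{thm}

\pf Let $K=\sup|\phi|$. Since $w_t^2\le1/H_{t-1}-1/H_t$ when $H_{t-1}>0$,
\begin{equation}\label{w2}
\sum_{t>n}w_t^2\le\min(1/H_n,\ 2/H_{n+1}).
\end{equation}
Hence $\sum_{2^k<t\le2^{k+1}}|w_t|\le(2^k/H_{2^k})^{1/2}$, which is summable in $k$ by Lemma A2. So $\hat\theta_\infty$ exists and $|\hat\theta_\infty-\hat\theta_0|\le K\sum|w_t|$. The right hand side does not depend on $\hat\theta_0$, which settles Case II.

Let $\mathcal W=\{\hat\theta_\infty\ne\theta\}$ and $Y_n=\sqrt{H_{n+1}}\,|\D_n|$. Note that $Y_n$ is $\F_n$-measurable and $|X_n\D_n|\le Y_n$.

Fix $A>0$, to be specified below. The function $\phi$ is bounded away from zero, with either prescribed sign, on a bounded set of positive measure, and $g$ is bounded below on compact sets. So there are $c_2,x_1>0$ such that
$$
P\{\pm\phi(Z-x)\ge c_2,\ |Z|\le x_1\}\ge c_2\qquad\text{for all }|x|\le A\text{ and both signs.}
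$$
Call step $t$ \emph{outward} if $|Z_t|\le x_1$ and $|\D_t|\ge|\D_{t-1}|+c_2|w_t|$. On $\{Y_{t-1}<A\}$ this has conditional probability at least $c_2$. Consequently, for all $n$ and $L$, the event
\begin{equation}\label{out}
\{Y_l\ge A\text{ for some }n\le l<n+L\}\cup\{\text{steps }n+1,\dots,n+L\text{ are outward}\}
\end{equation}
has $P_n$-probability at least $c_2^L$.

\medskip
\emph{Case III.} Outside $\mathcal W$ we have $Y_n\le K\sqrt{H_{n+1}}\sum_{t>n}|w_t|$. By Lemma A2(c), the right hand side converges a.s.\ to the constant $K(1-\theta^{-2})^{1/2}/(1-|\theta|^{-1})$. Choose $A$ larger than this constant. Then $Y_n<A$ eventually outside $\mathcal W$.

By Lemma A1(ii), applied to disjoint windows of length $L$, the event \eqref{out} occurs for infinitely many $n$. So a.s.\ outside $\mathcal W$ there are infinitely many runs of $L$ outward steps. At the end of such a run,
$$
Y_{n+L}\ge c_2\sqrt{H_{n+L+1}}\,|X_n|/H_{n+1}.
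$$
The right hand side tends to $c_2|\theta|^L(1-\theta^{-2})^{1/2}$, which exceeds $A$ for large $L$. Thus $\mathcal W$ has probability one.

\medskip
\emph{Case I.} We bound $P_n(\mathcal W)$ from below in three steps. Write $H=H_{n+1}$ and $D=|\D_n|$.

\emph{Step 1. There is $A$ such that $P_n(\mathcal W)\ge1/2$ on $\{Y_n\ge A,\ H\ge1\}$.}

Fix $p$ with $\max(1,\alpha)<p<2$, and let $S_t=H+\sum_{n<s\le t}Z_s^2$. Since $Z_s^2\le2X_s^2+2X_{s-1}^2$, we have $S_t\le5H_{t+1}$. By \eqref{jensen} and the monotonicity of $S_t$,
$$
\sum_{t\ge n}\frac{|X_t|^p}{H_{t+1}}\le C\Big(H^{p/2-1}+\sum_{s>n}\frac{|Z_s|^p}{S_s}\Big).
$$
For a number $S\ge1$, \eqref{minZ} and the lower bound on the tail give
$$
E\frac{|Z|^p}{S+Z^2}\le CS^{p/2-1-\alpha/2}\le C\,E\big[S^{p/2-1}-(S+Z^2)^{p/2-1}\big].
$$
With $S=S_{s-1}$ the right hand side telescopes, and we obtain
\begin{equation}\label{pth}
E_n\sum_{t>n}|X_{t-1}|^p/H_t\le CH^{p/2-1}.
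\end{equation}

Let $\tau$ be the first $t>n$ with $|\D_t-\D_n|>D/2$. For $n<t\le\tau$, \eqref{b} gives $|E_{t-1}\xi_t|\le CD^{p-1}|X_{t-1}|^p/H_t$. By \eqref{pth} and Markov's inequality, the sum of these terms exceeds $D/4$ with $P_n$-probability at most $CY_n^{p-2}$. By \eqref{w2} and Kolmogorov's inequality, the martingale $\sum_{n<s\le t}(\xi_s-E_{s-1}\xi_s)$ ever exceeds $D/4$ in modulus with $P_n$-probability at most $32K^2Y_n^{-2}$. So $P_n(\tau=\infty)\ge1/2$ if $A$ is large, and $\{\tau=\infty\}\subset\mathcal W$.

We fix this $A$ and the corresponding $c_2$ and $x_1$.

\emph{Step 2. There are $\delta_0,\ve_0>0$ and $H^*\ge1$ such that $P_n(\mathcal W)\ge\ve_0$ on $\{Y_n\ge c_2/2,\ X_n^2\le\delta_0H,\ H\ge H^*\}$.}

For a small constant $\delta_1\in(0,1)$, let $\tau$ now be the first $t\ge n$ such that
$$
\sum_{s=n}^tX_s^2>\delta_1H\qquad\text{or}\qquad|\D_t-\D_n|>D/2 .
$$
By \eqref{b} and the bound $1/H\le4D^2/c_2^2$,
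$$
\sum_{n<t\le\tau}w_t^2\le\delta_1/H\le C\delta_1D^2,\qquad\sum_{n<t\le\tau}|E_{t-1}\xi_t|\le C\delta_1D .
$$
Choose $\delta_1$ so small that the second sum is at most $D/4$, that $K|w_t|\le D/4$ for $n<t\le\tau$, and that Kolmogorov's inequality gives $P_n(\tau<\infty,\ |\D_\tau-\D_n|>D/2)\le1/4$.

Let $N=\lfloor\delta_2H^{\alpha/2}\rfloor$. By \eqref{sumsq}, if $\delta_0$ and $\delta_2$ are small enough, then $\sum_{s=n}^{n+N}X_s^2>\delta_1H$ with $P_n$-probability at most $1/4$. Hence $P_n(\tau>n+N)\ge1/2$.

Put $R=2+8A/c_2$ and consider the events
$$
\{\tau\ge t,\ |Z_t|\ge R\sqrt H\},\qquad n<t\le n+N .
$$
On such an event $|X_t|\ge(R-1)\sqrt H$, so $\tau=t$. Thus the events are disjoint. Also $|\D_t|\ge D/4$ there, so that $Y_t\ge(R-1)c_2/8\ge A$. As $\{\tau\ge t\}\in\F_{t-1}$, their total $P_n$-probability is at least $cNR^{-\alpha}H^{-\alpha/2}$. This is bounded away from zero for large $H$, and Step 1 applies at time $t$.

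\emph{Step 3. There are $\ve_1>0$ and $H^{**}$ such that $P_n(\mathcal W)\ge\ve_1$ on $\{X_n^2\ge H/2,\ H\ge H^{**}\}$.}

If steps $n+1,\dots,n+L$ are outward, then
$$
Y_{n+L}\ge c_2|X_n|/\sqrt H\ge c_2/2,\qquad|X_{n+L}|\le|\theta|^L\sqrt H+x_1/(1-|\theta|).
$$
Choose $L$ and then $H^{**}\ge H^*$ so that the last bound is at most $\sqrt{\delta_0H}$. On the event \eqref{out}, the process then reaches the situation of Step 1 or of Step 2 by time $n+L$. So we can take $\ve_1=c_2^L\min(1/2,\ve_0)$.

By Lemma A2(a), the event in Step 3 a.s.\ occurs for infinitely many $n$. Since $P_n(\mathcal W)\to\one_{\mathcal W}$ a.s., we conclude that $P^\theta(\mathcal W)=1$.\qed

As a particular example, let $g$ be the standard Cauchy density. Then $\alpha=1$ and $i_g=1/2$, and the likelihood recursion is
$$
\hat\theta_t=\hat\theta_{t-1}+\frac{4X_{t-1}}{H_t}\,\frac{X_t-\hat\theta_{t-1}X_{t-1}}{1+(X_t-\hat\theta_{t-1}X_{t-1})^2}.
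$$
For every $|\theta|\ne1$ it converges to a wrong limit with probability one. This is so even if $\theta=\hat\theta_0=0$, when the observations are i.i.d. For $|\theta|<1$, Theorem \ref{test}(a) adds that no other gain makes the procedure globally consistent with error $O(t^{-2/3-\ve})$, although $H_t^{-1/2}=t^{-1+o(1)}$.

\begin{rem}{\rm
In Case III the mechanism is related to a known fact of control theory: bounded corrections cannot stabilize an unstable linear system with unbounded noise (see the discussion of quantized feedback in Nair and Evans (2004)). In Case I the system is stable, and the large innovations play the part of the instability.}
\end{rem}

\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\noindent{\bf Lemma A1.} {\it
(i) A martingale whose increments are bounded by a constant converges a.s.\ on the event where it is bounded above.

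(ii) If $\zeta_t\ge0$ is adapted, then $\{\sum E_{t-1}\zeta_t<\infty\}\subset\{\sum\zeta_t<\infty\}$ a.s. The two events coincide a.s.\ if the $\zeta_t$ are bounded by a constant.

(iii) Let $U_t\ge0$ be adapted, $\zeta_t\ge0$ predictable, and $E_{t-1}U_t\le U_{t-1}-\zeta_t$. Then $U_t$ converges and $\sum\zeta_t<\infty$ a.s., and $P_0(\sup U_t\ge x)\le U_0/x$.}

\medskip
These statements are standard and hold for any filtration; see Shiryayev (1984, Ch.\ VII) and Robbins and Siegmund (1971).

\bigskip
\noindent{\bf Lemma A2.} {\it Assume (G).

(a) In Case I we have, for $p>\alpha$, real $r$ and $x>0$,
\begin{gather}
E\min(1,|rZ|^p)\le C|r|^\alpha,\label{minZ}\\
E\min(1,r^2X_t^2)\le C|r|^\alpha,\label{minX}\\
\sum_{s=n}^{n+N}X_s^2\le C\Big(X_n^2+\sum_{s=n+1}^{n+N}Z_s^2\Big),\qquad P\Big(\sum_{s=1}^NZ_s^2>x\Big)\le CNx^{-\alpha/2}.\label{sumsq}
\end{gather}
Almost surely, $\max_{t<2^k}|X_t|\ge2^{ak}$ eventually for each $a<1/\alpha$, $H_t=t^{2/\alpha+o(1)}$, and $X_n^2\ge H_{n+1}/2$ infinitely often.

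(b) In Case II, for each $\ve\in(0,1/2)$, the number of $t\in(2^k,2^{k+1}]$ with $|X_{t-1}|\le2^{(1/2-\ve)k}$ is a.s.\ $o(2^k)$. Also, $H_t=t^{2+o(1)}$ a.s.

(c) In Case III, $\theta^{-t}X_t$ has a finite non-zero limit and $\log(1+|Z_t|)=o(t)$ a.s.}

\medskip
\pf (a) Integrating the tail bound gives \eqref{minZ}. For independent symmetric variables $V_j$, truncation at $1$ gives $E\min(1,(\sum V_j)^2)\le\sum E\min(1,V_j^2)$, and \eqref{minX} follows. By Jensen's inequality, for $p\ge1$ and $t\ge n$,
\begin{equation}\label{jensen}
|X_t|^p\le C\Big(|\theta|^{t-n}|X_n|^p+\sum_{s=n+1}^t|\theta|^{t-s}|Z_s|^p\Big).
\end{equation}
This implies the first part of \eqref{sumsq}. The probability in the second part is at most $NE\min(1,Z^2/x)$, so \eqref{minZ} applies.

Let $0<a<1/\alpha$. If $\max_{t<2^k}|X_t|<2^{ak}$, then $|Z_t|<2^{ak+1}$ for all $t<2^k$. This has probability at most $\exp(-c2^{(1-a\alpha)k})$, which is summable. We obtain the assertion about the maximum and the lower bound on $H_t$. By \eqref{sumsq}, $P^\theta(H_t>x)\le Ctx^{-\alpha/2}$. The upper bound on $H_t$ follows from the Borel--Cantelli lemma along $t=2^k$.

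The same inequality shows that $H_n/n^{2/\alpha}$ is tight, so it tends to infinity with probability zero. Since $H_n$ is monotone, $\sum_{n\ge2}H_n^{-\alpha/2}=\infty$ a.s. By symmetry, $P_{n-1}(X_n^2\ge H_n)\ge\frac12P_{n-1}(Z_n^2\ge H_n)\ge cH_n^{-\alpha/2}$ when $H_n\ge1$. Lemma A1(ii) gives $X_n^2\ge H_n$ infinitely often, as required.

(b) We have $|X_t|=|\sum_{s\le t}\theta^sZ_s|$, and the summands are i.i.d. The Kolmogorov--Rogozin inequality (Petrov (1995), Ch.\ 2) gives
\begin{equation}\label{conc}
P^\theta(|X_t|\le x)\le Cx/\sqrt t,\qquad x\ge1 .
\end{equation}
So the number in question, divided by $2^k$, has expectation at most $C2^{-\ve k}$, which is summable. This also gives the lower bound on $H_t$. The upper bound follows from $EH_t\le Ct^2$ and the Borel--Cantelli lemma along $t=2^k$.

(c) The logarithmic moment gives the second assertion. Hence $\theta^{-t}X_t\to\sum_s\theta^{-s}Z_s$, and this limit has a density.\qed

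\bigskip
\begin{center}{\large\bf APPENDIX B}\end{center}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

We prove Theorem \ref{test}(b) and (c). The drift estimates use exponential supermartingales, in the manner of Hajek (1982).

Let $\phi$ be non-decreasing, and normalize it so that $\sup|\phi|=1$. Then $b$ is non-decreasing, and $2b(x)=\int P(|Z-y|\le x)\,d\phi(y)$ for $x\ge0$. Hence
\begin{equation}\label{blow}
b(x)\ge c\min(1,x),\qquad x\ge0 .
\end{equation}

If $\sum\nu_t=\infty$, the index of $r_t$ is at least $-\kappa$. If it is larger, we replace $r_t$ by $t^{-\kappa}$, for which $\nu_t=1/t$. So we may assume that the index is $-\kappa$. For part (c) we take $r_t=t^{-\kappa}$. Put $\rho_k=r_{2^k}$, and let $p_k=\rho_k^\alpha$, $2^k\rho_k^2$ and $1$ in Cases I, II and III respectively. Then
\begin{equation}\label{rho}
\rho_{k+1}/\rho_k\to2^{-\kappa}\ge\tfrac12,\qquad\sum_k2^k\rho_k\sqrt{p_k}=\infty,
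\end{equation}
and $2^kp_k$ grows exponentially in $k$. Choose $k_0\ge2$ such that $\rho_k\le1$ and $p_k\le1$ for $k\ge k_0$, and in Case II also $\rho_k\ge2^{-k}$.

\medskip
\noindent{\bf The form of the gain.} Let $T_k$ be the set of even integers in $(2^k,2^{k+1}]$, and let $T_k'$ and $T_k''$ be its first and second halves. For even $t$, let $\G_t=\F_{t-2}$ in Case I and $\G_t=\F_{t-1}$ in the other cases. We put $w_t=0$ if $t$ is odd or $t\le2^{k_0}$, and
\begin{equation}\label{gain}
w_t=\eta\,\rho_k\,\lambda_t\,y_t\,\sign(X_{t-1}),\qquad t\in T_k,\ k\ge k_0 .
\end{equation}
Here $\eta$ is a small constant, $\lambda_t\in[0,1]$ is $\G_t$-measurable, and $y_t\in[0,1]$ is defined together with a $\G_t$-measurable $h_t\in[0,1]$ as follows.
\begin{description}
\item[Case I:] $h_t=\one\{|X_{t-2}|\le1\}$. If $\rho_k|X_{t-1}|\ge1$ then $y_t=h_t$, and otherwise $y_t=h_t\rho_k^{\alpha/2}|X_{t-1}|^{\alpha^2/4}$.
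\item[Case II:] $h_t=\min(1,2^{-k}X_{t-1}^2)$ and $y_t=\sqrt{p_kh_t}$.
\item[Case III:] $h_t=y_t=\one\{\rho_k|X_{t-1}|\ge1\}$.
\end{description}
Write $q_t=p_kh_t$ for $t\in T_k$.

\medskip
\noindent{\bf Lemma B1.} {\it There are $\gamma\in(0,1)$ and constants $c,C_0$, not depending on $\theta$ within a case, such that for $t\in T_k$, $k\ge k_0$,
\begin{description}
\item[(Y1)] $E\{y_t^2\mid\G_t\}\le C_0q_t$;
\item[(Y2)] $E\{y_t\min(1,\rho_k|X_{t-1}|)\mid\G_t\}\ge cq_t$;
\item[(Y3)] $E\{y_t\min(1,x|X_{t-1}|)\mid\G_t\}\ge c\sqrt{p_k}\,h_t\,x^{1-\gamma}$ for $\rho_k\le x\le1$.
\end{description}
Moreover, almost surely,
\begin{description}
\item[(Y4)] $\sum_{T_k'}q_t\ge k^3$ and $\sum_{T_k''}q_t\ge k^3$ eventually, and $\sum_k\rho_k\sqrt{p_k}\sum_{T_k'}h_t=\infty$.
\end{description}}

\pf \emph{Case I.} On $\{h_t=1\}$ we have $|X_{t-1}|\le1+|Z_{t-1}|$. Since $\alpha^2/2<\alpha$, this gives (Y1). By symmetry, $P(|X_{t-1}|\ge1/x\mid\G_t)\ge cx^\alpha$ for $0<x\le1$, and $x=\rho_k$ gives (Y2). If $\rho_k\le x\le1$ and $|X_{t-1}|\ge1/x$, then $y_t\ge h_t\sqrt{p_k}\,x^{-\alpha^2/4}$. So (Y3) holds with $\gamma=(1-\alpha/2)^2$.

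The process $X_t$ differs by $o(1)$ from the stationary autoregression, whose marginal law has a positive density. By the ergodic theorem along even times, the averages of $h_t$ over $T_k'$ and over $T_k''$ tend to a positive constant. Now (Y4) follows from \eqref{rho} and the exponential growth of $2^kp_k$.

\emph{Case II.} We have $y_t^2=q_t$ and $\min(1,\rho_k|X_{t-1}|)\ge y_t$, which give (Y1) and (Y2). For $2^{-k}\le x\le1$,
$$
\min(1,x|X_{t-1}|)\ge\sqrt{h_t}\,\min(1,2^{k/2}x)\ge\sqrt{h_tx}.
$$
So (Y3) holds with $\gamma=1/2$. Lemma A2(b) with $\ve=1/10$ shows that $h_t\ge2^{-k/5}$ for all but $o(2^k)$ elements of $T_k$. As $p_k=2^{-k/2+o(k)}$, the first part of (Y4) follows.

The series in (Y4) is $\sum\omega_k\bar h_k$, where $\omega_k=2^k\rho_k\sqrt{p_k}$ and $\bar h_k=2^{-k}\sum_{T_k'}h_t\in[0,1]$. By the central limit theorem, $E\bar h_k\ge c$ for large $k$. Hence, for large $n$, $\sum_{k\le n}\omega_k\bar h_k\ge c\sum_{k\le n}\omega_k$ with probability bounded away from zero. By \eqref{rho}, the series diverges with positive probability. Divergence is invariant under finite permutations of the i.i.d.\ variables $\theta^sZ_s$, so it has probability one by the Hewitt--Savage law.

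\emph{Case III.} Properties (Y1)--(Y3) are immediate with $\gamma=1/2$. By Lemma A2(c), $h_t=1$ eventually, which gives (Y4).\qed

For a $\G_t$-measurable $v$, put $\sigma_t(v)=\sign(X_{t-1})\phi(X_t-vX_{t-1})$. Then $|\sigma_t(v)|\le1$ and $E_{t-1}\sigma_t(v)=-b(|X_{t-1}|(v-\theta))$. By \eqref{blow} and (Y2), there is a constant $c_0>0$ such that
\begin{equation}\label{pull}
\sign(v-\theta)\,E\{y_t\sigma_t(v)\mid\G_t\}\le-c_0\,q_t\,\one\{|v-\theta|\ge\rho_k/16\}.
\end{equation}
We fix $\eta\le1/10$ such that $17C_0\eta\le c_0/16$, and put $c_1=c_0\eta/16$.

Say that \emph{block $k$ contains a visit} if $|\D_t|\le\rho_k$ for some even $t\in[2^k,2^{k+1}]$.

\medskip
\noindent{\bf Lemma B2.} {\it Suppose that, almost surely,
\begin{equation}\label{active}
\sum_{T_k'}\lambda_th_t\ge\frac15\sum_{T_k'}h_t\qquad\text{eventually.}
\end{equation}
Then for every initial value, almost surely, all blocks eventually contain a visit, and $\max_{2^k\le t\le2^{k+1}}|\D_t|=O(k\rho_k)$.}

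\medskip
\pf Let $t\in T_k$ and $|\D_{t-2}|>\rho_k$. The step at time $t$ is at most $\eta\rho_k$ in modulus, so it does not change the sign of the error. We use the concavity of $|x|^\gamma$ on each half-line, \eqref{blow}, and (Y3) with $x=\min(1,|\D_{t-2}|)$. This gives
$$
E\{|\D_t|^\gamma\mid\G_t\}\le|\D_{t-2}|^\gamma-c\rho_k\sqrt{p_k}\,\lambda_th_t\min(1,|\D_{t-2}|^{\gamma-1}).
$$
Apply Lemma A1(iii) from time $2^n$ until the first visit. On the event that no block $k\ge n$ contains a visit, $\D_t$ is bounded and $\sum_k\rho_k\sqrt{p_k}\sum_{T_k}\lambda_th_t<\infty$. By \eqref{active} and (Y4) this event is null. So infinitely many blocks contain a visit.

Within block $k$, put $G_t=|\D_t|/\rho_k$. On $\{G_{t-2}>1\}$, we use \eqref{pull}, (Y1) and the inequality $e^x\le1+x+x^2$, $|x|\le1$, to get
$$
E\{e^{G_t-G_{t-2}}\mid\G_t\}\le1-c_0\eta\lambda_tq_t+C_0\eta^2\lambda_tq_t\le e^{-c_1\lambda_tq_t}.
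$$
Fix an even $s\in[2^k,2^{k+1})$. By Lemma A1(iii), with probability at least $1-e^{-2k}$,
\begin{equation}\label{exc}
G_t+c_1\sum_{l\in T_k,\ s<l\le t}\lambda_lq_l\le G_s+2k
\end{equation}
for all even $t\in(s,2^{k+1}]$ such that $G_s,G_{s+2},\dots,G_{t-2}>1$. Since $\sum2^ke^{-2k}<\infty$, a.s.\ this holds for all $s$ and all large $k$.

Suppose that $k$ is large and block $k$ contains a visit. Each later excursion above $1$ starts below $2$, so $G_t\le2k+2$ for the rest of the block. By \eqref{rho}, block $k+1$ then starts with $G\le6(k+1)$, and \eqref{exc} gives $G\le8(k+1)$ throughout that block. If it contained no visit, then \eqref{exc}, \eqref{active} and (Y4) would give $c_1(k+1)^3/5\le8(k+1)$, which is false for large $k$. The lemma follows by induction.\qed

\noindent{\bf Proof of Theorem \ref{test}(c).} Take $\lambda_t=1$ in \eqref{gain} and apply Lemma B2.\qed

\noindent{\bf Proof of Theorem \ref{test}(b).} To remove the logarithm, we choose $\lambda_t$ so that one reference trajectory is confined to an interval of length $2\rho_k$ around an auxiliary estimator. Monotonicity of $\phi$ then passes the bound to every other trajectory.

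\emph{Step 1. An $\F_{2^k}$-measurable estimator $\tilde\theta_k$ with $\tilde\theta_k-\theta=o(\rho_k)$ a.s.}

In Case I, choose $\kappa<a'<a<1/\alpha$ and let $\tau$ be the first $t$ with $|X_t|\ge2^{ak}$. Put $\tilde\theta_k=X_{\tau+1}/X_\tau$ if $\tau<2^k$, and $\tilde\theta_k=0$ otherwise. By Lemma A2(a), $\tau<2^k$ eventually. Since $Z_{\tau+1}$ has density $g$, the Borel--Cantelli lemma gives $|\tilde\theta_k-\theta|\le2^{-a'k}$ eventually.

In Case II, let $\tilde\theta_k$ be the sign of $X_{2^k}X_{2^k-1}$. By \eqref{conc} and the Borel--Cantelli lemma, $|X_{2^k-1}|>2^{k/4}>|Z_{2^k}|$ eventually, and then $\tilde\theta_k=\theta$.

In Case III, take $\tilde\theta_k=X_{2^k}/X_{2^k-1}$ and use Lemma A2(c).

\emph{Step 2. The reference trajectory.}

Let $u_t$ start from $\tilde\theta_{k_0}$ at time $2^{k_0}$ and follow the recursion \eqref{ar}, with one exception. At time $2^k$ it is reset to $\tilde\theta_k$ if $|u_{2^k}-\tilde\theta_k|>\rho_k/2$. Within block $k$, put $z_t=(u_t-\tilde\theta_k)/\rho_k$. Call $t\in T_k$ \emph{central} if $|z_{t-2}|\le1/8$, and define
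$$
\lambda_t=\begin{cases}0&\text{if $t\in T_k''$ and $t$ is central},\\1-z_{t-2}^2&\text{otherwise.}\end{cases}
$$
The gain \eqref{gain} is now a function of the past observations alone. Since
$$
z_t=z_{t-2}+\eta\lambda_ty_t\sigma_t(u_{t-2}),
$$
we have $|z_t|<1$ throughout the block. If some $t\in T_k''$ is central, then $u$ does not move from then until the end of the block.

Put $z^*=(\theta-\tilde\theta_k)/\rho_k$. We work on the $\F_{2^k}$-measurable event $\{|z^*|\le1/16\}$, which occurs eventually. The function
$$
F(z)=(1+z^*)\log\frac{1+z^*}{1+z}+(1-z^*)\log\frac{1-z^*}{1-z},\qquad|z|<1,
$$
is twice a Kullback--Leibler divergence, so it is non-negative. It is bounded by an absolute constant on $|z|\le1/2$.

Suppose that $\lambda_t=1-z^2$, where $z=z_{t-2}$, and write $\sigma=\sigma_t(u_{t-2})$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\begin{align*}
F(z_t)-F(z)&=-(1+z^*)\log\big(1+\eta y_t\sigma(1-z)\big)-(1-z^*)\log\big(1-\eta y_t\sigma(1+z)\big)\\
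&\le2\eta(z-z^*)y_t\sigma+8\eta^2y_t^2 .
\end{align*}
The last expression is at most $3\eta y_t$ in modulus. Let $\iota_t$ be the indicator that $t$ is central. If $\iota_t=0$, then $|z-z^*|\ge1/16$. Therefore, by \eqref{pull} and (Y1),
\begin{equation}\label{barrier}
E\{e^{F(z_t)-F(z_{t-2})}\mid\G_t\}\le1-\tfrac18c_0\eta q_t(1-\iota_t)+17C_0\eta^2q_t\le e^{-c_1q_t(1-2\iota_t)} .
\end{equation}

Apply \eqref{barrier} on $T_k'$, recalling that $|z_{2^k}|\le1/2$ and $F\ge0$. By Lemma A1(iii), the inequality $c_1\sum_{T_k'}q_t(1-2\iota_t)\ge k$ has probability at most $Ce^{-k}$ on our event. In view of (Y4), it follows that $\sum_{T_k'}q_t\iota_t\ge\frac14\sum_{T_k'}q_t$ eventually. Since $\lambda_t\ge63/64$ at central times in $T_k'$, condition \eqref{active} holds.

Next, suppose that $T_k''$ contains no central time. Let $s$ be the last central time in $T_k'$, or $s=2^k$ if there is none. Then $|z_s|\le1/2$, and no time in $T_k$ after $s$ is central. For a fixed $s$ with $|z_s|\le1/2$, \eqref{barrier} and Lemma A1(iii) bound by $Ce^{-c_1k^3}$ the probability that the sum of the $q_t$, $t>s$, reaches $k^3$ before the next central time. There are at most $2^k$ values of $s$. By (Y4) and the Borel--Cantelli lemma, $T_k''$ eventually contains a central time.

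So eventually $|u_t-\tilde\theta_k|\le\rho_k/8$ at the end of block $k$. By \eqref{rho} and Step 1, no reset then occurs at time $2^{k+1}$. Thus, almost surely, $u_t$ eventually satisfies \eqref{ar} without resets, and $|u_t-\theta|\le2\rho_k$ throughout block $k$ for all large $k$.

\emph{Step 3. An arbitrary initial value.}

Since $\phi$ is non-decreasing, $\sigma_t(\hat\theta_{t-1})-\sigma_t(u_{t-1})$ has modulus at most $2$, and it is zero or has the sign opposite to that of $\hat\theta_{t-1}-u_{t-1}$. Hence, after the last reset,
$$
|\hat\theta_t-u_t|\le\max\big(|\hat\theta_{t-1}-u_{t-1}|,\ 2\eta\rho_k\big),\qquad 2^k<t\le2^{k+1}.
$$
By Lemma B2, block $k-1$ contains a visit for all large $k$. At that visit $|\hat\theta_t-u_t|\le3\rho_{k-1}$, and the last display preserves this bound throughout block $k$. So $|\D_t|\le3\rho_{k-1}+2\rho_k$ in block $k$, that is, $\D_t=O(r_t)$ a.s.\qed

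\bigskip
\begin{center}{\Large\bf REFERENCES}\end{center}
\begin{description}
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\it Regular Variation.} Cambridge University Press.
\item Campbell, K. (1982). Recursive computation of M-estimates for the parameters of a finite autoregressive process. {\it Ann. Statist.} {\bf 10}, 442--453.
\item Chapman, D.G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. {\it Ann. Math. Statist.} {\bf 22}, 581--586.
\item Cipra, T. and Romera, R. (1991). Robust Kalman filter and its application in time series analysis. {\it Kybernetika} {\bf 27}, 481--494.
\item Cox, D.D. and Llatas, I. (1991). Maximum likelihood type estimation for nearly nonstationary autoregressive time series. {\it Ann. Statist.} {\bf 19}, 1109--1128.
\item Davis, R.A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. {\it Stochastic Processes Appl.} {\bf 40}, 145--180.
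\item Englund, J.-E., Holst, U. and Ruppert, D. (1989). Recursive estimators for stationary, strong mixing processes: a representation theorem and asymptotic distributions. {\it Stochastic Processes Appl.} {\bf 31}, 203--222.
\item Fabian, V. (1978). On asymptotically efficient recursive estimation. {\it Ann. Statist.} {\bf 6}, 854--866.
\item Gaposhkin, V.F. and Krasulina, T.P. (1974). On the law of the iterated logarithm in stochastic approximation processes. {\it Theory Probab. Appl.} {\bf 19}, 844--850.
\item Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. {\it Adv. Appl. Probab.} {\bf 14}, 502--525.
\item Khas'minskii, R.Z. and Nevelson, M.B. (1972). {\it Stochastic Approximation and Recursive Estimation.} Nauka, Moscow.
\item Nair, G.N. and Evans, R.J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. {\it SIAM J. Control Optim.} {\bf 43}, 413--436.
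\item Petrov, V.V. (1995). {\it Limit Theorems of Probability Theory.} Oxford University Press.
\item Pham, T., Rinaldo, A. and Sarkar, P. (2025). Time-uniform concentration bounds for iterative algorithms. arXiv:2511.18273.
\item Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In {\it Optimizing Methods in Statistics}, ed. J.S. Rustagi. Academic Press, New York, 233--257.
\item Sharia, T. (2007). Rate of convergence in recursive parameter estimation procedures. arXiv:0705.1767.
\item Sharia, T. (2008). Recursive parameter estimation: convergence. {\it Stat. Inference Stoch. Process.} {\bf 11}, 157--175. arXiv:0705.1766.
\item Sharia, T. and Zhong, L. (2016). Rate of convergence of truncated stochastic approximation procedures with moving bounds. {\it Math. Methods Statist.} {\bf 25}, 262--280. arXiv:1508.01902.
\item Sharia, T. and Zhong, L. (2017). Asymptotic behavior of truncated stochastic approximation procedures. {\it Math. Methods Statist.} {\bf 26}, 37--54. arXiv:1611.06752.
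\item Shiryayev, A.N. (1984). {\it Probability.} Springer-Verlag, New York.
\end{description}

\end{document}
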